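# The optimal number of price trials for regulating an asymmetric equilibrium

Claude

*Autonomous unpublished manuscript*

**Keywords:** Variational inequalities; Co-coercive mappings; Profitable directions; Trial-and-error pricing; Oracle complexity

**Abstract.** A regulator sets prices, observes the equilibrium of an unknown market, and seeks prices under which given constraints hold. This is a model application of co-coercive variational inequalities, whose optimal residual after $N$ evaluations has order $1/N$. We consider markets with mapping $cI+\partial f+S$, where $f$ is convex, $S$ is monotone and $M$-Lipschitz, and only $c>0$ and $M$ are known. Assuming that every activity can be priced and observed during the trials, we determine the dimension-free deterministic complexity up to absolute constants. For fixed $c$ and $M>0$, the optimal residual has order $(\log N)/N^2$. Thus the lack of a potential costs exactly one logarithm. The method adds to the price a temporary charge with harmonic memory. Methods restricted to admissible trial prices are polynomially slower in the worst case.

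## 1. Introduction

Consider a market whose activity vector $x(p)\in R^n$ under a price vector $p$ is determined by

$$0\in G(x)+p,\qquad G=cI+\partial f+S. \tag{1}$$

Here $c>0$, $f$ is closed, proper and convex, and $S$ is monotone and $M$-Lipschitz on a closed convex set containing $\operatorname{dom}f$. The function $f$ describes the feasible set and the costs that have a potential, while $S$ describes asymmetric interactions. Every variational inequality with a $c$-strongly monotone, $M$-Lipschitz mapping has this form. Given a closed proper convex function $h$, the regulation problem is to find $u^*$ such that

$$x(u^*)\in\partial h(u^*). \tag{2}$$

The regulator knows $h$, but neither $f$ nor $S$. A *trial* consists of announcing a price $p\in R^n$ and observing $x(p)$. Accuracy is measured by

$$\operatorname{res}(u)=\operatorname{dist}(x(u),\partial h(u)),$$

which is finite only for *admissible* prices $u\in\operatorname{dom}\partial h$.

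If $h(u)=b^Tu$ on a closed convex set $\Omega$ and $h=+\infty$ elsewhere, then (2) is $\mathrm{VI}(F,\Omega)$ with the $c$-co-coercive mapping $F(u)=b-x(u)$. If $h$ is the support function of $\{x:Ax\le b\}$, then (2) asks for taxes and subsidies that enforce these constraints. In that case $\operatorname{res}(u)\le\varepsilon$ implies that $u=A^T\pi$ for some $\pi\ge0$ with

$$\|\min\{\pi,\ b-Ax(A^T\pi)\}\|\le\|A\|\varepsilon .$$

This is the form of the economic equilibrium problem treated by Li et al. [1] and Yan et al. [2]. Related models occur in road pricing [3], inverse variational inequalities [4] and the control of games [5]. Each trial requires a market to settle, so the number of trials is the natural measure of cost.

The method of [1] obtains two profitable directions from one evaluation of $F$. Yan et al. [2] combine these directions and optimize the step sizes. Contraction inequalities of this kind give a best residual $O(N^{-1/2})$. Halpern-type methods improve this to $O(N^{-1})$ [6,7], which is optimal for general co-coercive mappings [8].

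When $S=0$, problem (2) is a composite convex program and the residual can be made $O(N^{-2})$ [9]. A potential also underlies the accelerated price adjustment of [10]. Accelerated methods for the sum of a gradient and a monotone mapping [11,12] evaluate $G$ or its parts, which the regulator cannot do. Spectral acceleration of games [13] gives local guarantees.

We determine how many trials are needed when there is no potential. Suppose that a solution lies within distance $R$ of the initial price $u^0$. Put $K=R/(c\varepsilon)\ge1$, $\kappa=M/c$ and

$$\mathcal N(K,\kappa)=\min\left\{K,\ \sqrt{K(1+\kappa)\Big(1+\kappa\log\Big(2+\frac{K}{(1+\kappa)^2}\Big)\Big)}\right\}. \tag{3}$$

We prove three results.

- If $c$ and $M$ are known, $O(\mathcal N(K,\kappa))$ trials give $\operatorname{res}(u)\le\varepsilon$ (Theorem 4.1).
- No deterministic method improves this by more than an absolute constant, uniformly in the dimension (Theorem 5.1).
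- For fixed $\kappa$, a deterministic method that tries only admissible prices needs at least order $K^{\pi/(2\pi-2\arctan\kappa)}$ trials in the dimension-free worst case (Theorem 5.2).

For fixed $\kappa>0$, the first two results identify the optimal rate as $(\log N)/N^2$. The third shows that projection methods which evaluate $F$ only on $\Omega$ cannot attain it, however they combine their directions.

Section 2 contains three preliminary lemmas. The method is stated in Section 3 and analyzed in Section 4. Section 5 proves the lower bounds, and Section 6 concludes.

## 2. Preliminaries

Throughout, $C$ denotes an absolute constant that may change from line to line. We write $\|z\|_H^2=\langle z,Hz\rangle$ and $\Delta x_k=x_k-x_{k-1}$. The two halves of $g\in R^{2n}$ are $g'$ and $g''$.

Since $G$ is maximal monotone and $c$-strongly monotone, $G^{-1}$ is everywhere defined, $c$-co-coercive and $1/c$-Lipschitz. For $z=(x,u)$, define the maximal monotone operator

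$$T(z)=(G(x)+u,\ \partial h(u)-x).$$

Its zeros are the points $z^*=(x(u^*),u^*)$. A *pair* is a known element $(z,g)$ of its graph, so that $g=(r+u,y-x)$ with $r\in G(x)$ and $y\in\partial h(u)$. Proximal steps for $h$ require no trials. In the two examples above they are projections.

If a maximal monotone operator $\mathcal A$ is strongly monotone with modulus one in $\|\cdot\|_H$, then it has a unique zero $z^\sharp$, and

$$\|z-z^\sharp\|_H\le\|a\|_{H^{-1}}\qquad\text{for }a\in\mathcal A(z). \tag{4}$$

**Definition 2.1.** Let $\mathcal A$ be monotone and $H$ positive definite. A procedure has *profit* $\alpha>0$ if, for every input $(v,s)$, it returns $z$ and $a\in\mathcal A(z)$ such that

$$\langle a-s,v-z\rangle\ge\alpha\|a-s\|_{H^{-1}}^2 .$$

For $s=0$ and $0\in\mathcal A(z^\sharp)$, monotonicity gives $\langle a,v-z^\sharp\rangle\ge\alpha\|a\|_{H^{-1}}^2$. This is the type of inequality that defines a profitable direction in [2], and it implies

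$$\|a\|_{H^{-1}}\le\|v-z^\sharp\|_H/\alpha. \tag{5}$$

The next lemma is a version, for inexact steps, of the dual-anchor acceleration of [14]. See also the composition theory in [15].

**Lemma 2.1.** *One call of a procedure with profit $\alpha_1$ and one call of a procedure with profit $\alpha_2$ yield profit $\alpha_1+\alpha_2$.*

**Proof.** Translate the graph so that $v=s=0$, and put $\theta=\alpha_1/(\alpha_1+\alpha_2)$. Let the first procedure return $(z_1,a_1)$ on input $(0,0)$. Let the second return $(z_2,a_2)$ on input $(\theta z_1-2\alpha_2\theta H^{-1}a_1,\ \theta a_1)$. With all norms taken in $H^{-1}$,

$$I_1:=\langle a_1,z_1\rangle+\alpha_1\|a_1\|^2\le0,$$

$$I_2:=\langle a_2-\theta a_1,z_2-\theta z_1\rangle+\alpha_2(\|a_2\|^2-\theta^2\|a_1\|^2)\le0 .$$

Expanding the products gives

$$(1-\theta)\big[\langle a_2,z_2\rangle+(\alpha_1+\alpha_2)\|a_2\|^2\big]=I_2+\theta(1-\theta)I_1-\theta\langle a_2-a_1,z_2-z_1\rangle\le0 .$$

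Hence $(z_2,a_2)$ is the required output. □

**Lemma 2.2.** *Given $m\ge c$ and $\xi,\bar x\in R^n$, at most $Cm/c$ trials produce $x$ and $r\in G(x)$ with*

$$\|r+mx-\xi\|\le\frac m8\|x-\bar x\| .$$

**Proof.** The mapping $\mathcal A(r)=G^{-1}(r)+(r-\xi)/m$ is $c/2$-co-coercive, and each evaluation takes one trial. For $z=v-\frac c2(\mathcal A(v)-s)$, co-coercivity gives $\langle\mathcal A(v)-\mathcal A(z),\mathcal A(z)-s\rangle\ge0$. Thus two trials give profit $c/2$, with $H=I$.

Let $r^\sharp=\xi-mx^\sharp$ be the zero of $\mathcal A$. Combine $\lceil18m/c\rceil$ calls by Lemma 2.1, and use the input $(\xi-m\bar x,0)$. By (5), the output $r$ and the point $x=G^{-1}(r)$ satisfy

$$m\|x-x^\sharp\|\le\|r+mx-\xi\|\le\frac m9\|\bar x-x^\sharp\| .$$

Hence $\|x-\bar x\|\ge\frac89\|\bar x-x^\sharp\|$, and the assertion follows. □

For a sequence $x_1,\dots,x_\nu$, define the *harmonic memory* and its row sums by

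$$(Wx)_k=\sum_{j=1}^k\frac{x_j}{k-j+\frac12},\qquad \ell_k=\sum_{i=0}^{k-1}\frac1{i+\frac12},\qquad (Wx)_0=0 .$$

The matrix $W+W^T$ is positive semidefinite, because $1/(|i|+\frac12)=\int_0^1t^{|i|-1/2}dt$ and each matrix $(t^{|k-j|})$ is positive semidefinite. Moreover,

$$0\le\ell_\nu-\ell_k\le\log(\nu/k)\quad(1\le k\le\nu),\qquad \sum_{k=1}^\nu(\ell_\nu-\ell_k)^2\le2\nu. \tag{6}$$

If $(a_k,b_k)$, $0\le k\le\nu$, lie in the graph of a convex subdifferential or of its inverse, and $a_0=b_0=0$, then cyclic monotonicity gives

$$\sum_{k=1}^\nu\langle a_k,\Delta b_k\rangle\ge0. \tag{7}$$

Momentum methods rely on (7), which can fail for $G$. Our main observation is that harmonic memory restores it.

**Lemma 2.3.** *If $r_k\in G(x_k)$ for $0\le k\le\nu$ and $x_0=r_0=0$, then*

$$\sum_{k=1}^\nu\langle x_k,\Delta(r+MWx)_k\rangle\ge\frac M6\sum_{k=1}^\nu\frac{\|x_k\|^2}{k-\frac12}.$$

**Proof.** Extend $x$ by zero to all integers. Put $\omega_i=1/(i^2-\frac14)$, so that $\sum_{i\ge k}\omega_i=1/(k-\frac12)$. Consider the following discrete form of the Douglas integral:

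$$\mathcal E(x)=\frac12\sum_{i\ge1}\omega_i\sum_{k\in\mathbb Z}\|x_k-x_{k-i}\|^2\ \ge\ \frac12\sum_{k=1}^\nu\frac{\|x_k\|^2}{k-\frac12}.$$

Since $\Delta(Wx)_k=\sum_{i\ge1}\omega_i(x_k-x_{k-i})$, we have $\sum_k\langle x_k,\Delta(Wx)_k\rangle=\mathcal E(x)$.

Let $s_k=S(x_k)-S(0)$. Lipschitz continuity gives $\mathcal E(s)\le M^2\mathcal E(x)$. The Fourier series $\sum_{i\ge1}\omega_i(1-\cos it)=\pi|\sin(t/2)|$ and Parseval's identity give

$$\mathcal E(x)=\frac12\int_{-\pi}^{\pi}|\sin(t/2)|\,\|\hat x(t)\|^2dt .$$

The symbol of $\Delta$ has modulus $2|\sin(t/2)|$. Therefore, by the Cauchy–Schwarz inequality,

$$\Big|\sum_k\langle x_k,\Delta s_k\rangle\Big|\le\frac2\pi\sqrt{\mathcal E(x)\mathcal E(s)}\le\frac{2M}\pi\mathcal E(x).$$

The points $(x_k,r_k-s_k)$ satisfy (7). The sum in the lemma is thus at least $(1-2/\pi)M\mathcal E(x)$, and $1-2/\pi>1/3$. □

## 3. The algorithm

Fix

$$m_0=2c+10^5M,\qquad \tau=m_0/8,\qquad \nu_i=2\cdot10^9\cdot3^i .$$

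The first two algorithms treat the auxiliary inclusion

$$\xi\in T(z)+Hz,\qquad H=\operatorname{diag}(\lambda I,\beta I). \tag{8}$$

**Algorithm 3.1** (momentum with harmonic memory, level $i\ge1$)

**S0.** Given a pair $(z^\circ,g^\circ)$, set

$$a=g^\circ+Hz^\circ-\xi,\quad d=-a'/\lambda,\quad \gamma=3^{-i},\quad \nu=\nu_i,\quad m=\lambda-M\ell_\nu,\quad B=mI+MW.$$

Translate the graphs of $G$ and $\partial h$ so that the given pair has $x=r=u=y=0$. Set $x_0=u_0=u_{-1}=0$, and perform S1 and S2 for $k=1,\dots,\nu$.

**S1.** (Market step.) Put $w_k=u_{k-1}+(u_{k-1}-u_{k-2})/(1+\gamma)$. Find $x_k$ and $r_k\in G(x_k)$ such that

$$\eta_k:=r_k+w_k+(B(x-d))_k\quad\text{satisfies}\quad\|\eta_k\|\le\frac m6\|x_k-x_{k-1}\|. \tag{9}$$

Here $x-d$ is the sequence $(x_j-d)_{j\ge1}$.

**S2.** (Proximal step.) Find $u_k$ and $y_k\in\partial h(u_k)$ such that

$$u_k=w_k-\tau q_k,\qquad q_k:=y_k+\beta u_k+a''-x_k. \tag{10}$$

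**S3.** Return the mean $\bar z$ of the points $(x_k,u_k)$, $1\le k\le\nu$, in the original coordinates.

**Remark 3.1.** We shall always have $m\ge m_0$. Then (9) is obtained from Lemma 2.2 with parameter $m+2M$, using at most $Cm/c$ trials. The memory has total weight $\lambda$, but the cost of a step depends only on the smaller number $m$.

An *$H$-step at $(v,\xi)$* is a pair satisfying the relative error condition, of the type introduced in [16],

$$\|g+Hz-\xi\|_{H^{-1}}\le\tfrac12\|z-v\|_H. \tag{11}$$

We compute it by a recursion patterned on the multigrid W-cycle.

**Algorithm 3.2** ($H$-step at $(v,\xi)$, level $i\ge0$)

**S0.** If $i=0$, use Lemma 2.2 to obtain $\|r+\lambda x-\xi'+v''\|\le\frac\lambda8\|x-v'\|$. Solve $y+\beta u=\xi''+v'$ with $y\in\partial h(u)$, and return the resulting pair.

**S1.** Otherwise put $\tilde H=\operatorname{diag}(\lambda I,9\beta I)$. At level $i-1$, compute an $\tilde H$-step at $(v,\ \xi+(\tilde H-H)v)$.

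**S2.** Starting from that pair, apply Algorithm 3.1 at level $i$ to (8), and obtain $\bar z$.

**S3.** At level $i-1$, compute and return an $\tilde H$-step at $(\bar z,\ \xi+(\tilde H-H)\bar z)$.

For $0<\sigma\le1/c$, let $D=\operatorname{diag}(cI,\sigma I)$ and $E=\operatorname{diag}(0,\sigma I)$. The operator $T+E$ is strongly monotone with modulus one in $\|\cdot\|_D$. Let $z^\sharp$ solve $\xi\in T(z)+Ez$. A *$\sigma$-solve from $v$* returns a pair with

$$\|g+Ez-\xi\|_{D^{-1}}\le\tfrac18\|v-z^\sharp\|_D. \tag{12}$$

Lemma 4.3 constructs it from $H$-steps. The complete method is as follows.

**Algorithm 3.3**

**S0.** Choose an integer $J\ge0$. Put $\sigma_j=4^{-j}/c$, and start from $z=(x(u^0),u^0)$.

**S1.** (Decrease the regularization.) For $j=0,\dots,J$, perform a $\sigma_j$-solve from the current point with $\xi=(0,\sigma_ju^0)$.

**S2.** (Remove the temporary charge.) For $j=J-1,\dots,0$, let $(z,g)$ be the current pair, with $z=(x,u)$. Perform a $\sigma_j$-solve from $z$ with $\xi=(0,g''+\sigma_ju)$.

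**S3.** Return the current price $u$.

Step S2 adapts the increasing regularization used in [9,17] to make gradients small.

## 4. Convergence analysis

We treat the three algorithms in order.

**Lemma 4.1.** *Suppose that $m\ge m_0$ and $\gamma^2\le\beta\tau$ in Algorithm 3.1. Let $z^\sharp$ solve (8), and put $\rho=\|a\|_{H^{-1}}$. Then $\|\bar z-z^\sharp\|_H\le10^{-4}\rho$.*

**Proof.** In the translated coordinates, there are $r^\sharp\in G(x^\sharp)$ and $y^\sharp\in\partial h(u^\sharp)$ with

$$r^\sharp+\lambda(x^\sharp-d)=-u^\sharp,\qquad y^\sharp+\beta u^\sharp+a''=x^\sharp .$$

By (4), $\|z^\sharp\|_H\le\rho$, and so $\lambda\|x^\sharp-d\|^2\le4\rho^2$. Put

$$t_k=\tau q_k-\eta_k,\qquad t_0=0,\qquad x_{\nu+1}=0,\qquad X=\sum_{k=1}^{\nu+1}\|\Delta x_k\|^2 .$$

All other sums run from $1$ to $\nu$. By (9) and (10),

$$r_k+(B(x-d))_k=-u_k-t_k, \tag{13}$$

where both sides are zero for $k=0$.

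*Cyclic inequalities.* We have $\sum\langle x_k,\Delta x_k\rangle=X/2$. Thus (13) and Lemma 2.3 give

$$-\sum\langle x_k,\Delta u_k+\Delta t_k\rangle\ge\frac m2X-m\langle x_1,d\rangle+M\sum\frac{\|x_k\|^2/6-\langle x_k,d\rangle}{k-\frac12}\ge\frac{3m}8X-2\lambda\|d\|^2 .$$

Applying (7) to $(y_k,u_k)$ gives

$$\sum\langle q_k+x_k,\Delta u_k\rangle\ge\frac\beta2\|u_\nu\|^2+\langle a'',u_\nu\rangle\ge-\frac{\|a''\|^2}{2\beta}.$$

Adding these inequalities and summing by parts, we obtain

$$\sum\langle q_k,\Delta u_k\rangle+\sum\langle\Delta x_{k+1},t_k\rangle\ge\frac{3m}8X-2\rho^2. \tag{14}$$

*Comparison with the solution.* Put $e_k=x_k-x^\sharp$ and $\delta_k=M(\ell_\nu-\ell_k)$. By (13),

$$r_k-r^\sharp=-(u_k-u^\sharp)-t_k-(Be)_k+\delta_k(x^\sharp-d).$$

Monotonicity gives $\langle e_k,r_k-r^\sharp\rangle\ge0$ and $\langle q_k+e_k,u_k-u^\sharp\rangle\ge\beta\|u_k-u^\sharp\|^2$. Hence

$$\sum\langle q_k,u_k-u^\sharp\rangle-\sum\langle e_k,t_k\rangle+\sum\delta_k\langle e_k,x^\sharp-d\rangle\ge\langle e,Be\rangle+\beta\sum\|u_k-u^\sharp\|^2. \tag{15}$$

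*Momentum.* The points $\hat u_k=u_k+\Delta u_k/\gamma$ satisfy $\hat u_0=0$ and $\hat u_k=\hat u_{k-1}-(1+\gamma)\tau q_k/\gamma$. Telescoping $\|\hat u_k-u^\sharp\|^2$ yields

$$\gamma\sum\langle q_k,\hat u_k-u^\sharp\rangle\le\frac{\gamma^2}{2\tau}\|u^\sharp\|^2-\frac\tau2\sum\|q_k\|^2\le\frac{\rho^2}2-\frac\tau2\sum\|q_k\|^2. \tag{16}$$

Add $\gamma$ times (15) to (14). The inner products with $q_k$ form the left side of (16). By Young's inequality, (6) and $\gamma\le1$, the other three sums on the left total at most

$$\frac m4X+\frac{\gamma m}2\|e\|^2+\frac2m\sum\|t_k\|^2+\frac{8\gamma\nu M^2}{m\lambda}\rho^2 .$$

From (9) and $\tau\le m/8$,

$$\frac2m\sum\|t_k\|^2\le\frac\tau2\sum\|q_k\|^2+\frac m9X .$$

Since $\frac14+\frac19<\frac38$ and $\langle e,Be\rangle\ge m\|e\|^2$, it follows that

$$\frac12\langle e,Be\rangle+\beta\sum\|u_k-u^\sharp\|^2\le\Big(\frac5{2\gamma}+\frac{8\nu M^2}{m_0^2}\Big)\rho^2. \tag{17}$$

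*Averaging.* Let $\bar e$ be the mean of the $e_k$, and let $B_s=(B+B^T)/2$. The column sums of $B$ are its row sums in reverse order. By (6), $B_s\mathbf1=\lambda\mathbf1-\tilde\delta$, where $\tilde\delta\ge0$ and $\|\tilde\delta\|\le M\sqrt{2\nu}$. Expanding $\langle e-\bar e,B_s(e-\bar e)\rangle\ge0$ gives

$$\langle e,Be\rangle\ge\lambda\nu\|\bar e\|^2-2M\sqrt{2\nu}\,\|\bar e\|\,\|e\|\ge\lambda\nu\|\bar e\|^2-3M\|e\|^2 .$$

As $3M\le m$, we get $\langle e,Be\rangle\ge\lambda\nu\|\bar e\|^2/2$. Now (17) and convexity give

$$\|\bar z-z^\sharp\|_H^2\le\Big(\frac{10}{\gamma\nu}+\frac{32M^2}{m_0^2}\Big)\rho^2\le10^{-8}\rho^2 .\qquad\square$$

**Lemma 4.2.** *At level $0$, Algorithm 3.2 returns an $H$-step if $\lambda\ge c$ and $\lambda\beta\ge8$. At any level $i\ge0$, it does so if*

$$\lambda\ge m_0+M\ell_{\nu_i},\qquad 9^i\beta m_0\ge8. \tag{18}$$

**Proof.** At level $0$, the vector $g+Hz-\xi$ equals $(u-v'',v'-x)$ plus the error from Lemma 2.2 in its first half. Its $H^{-1}$-norm is at most $(\frac18+(\lambda\beta)^{-1/2})\|z-v\|_H$, which proves (11). For $i=0$, condition (18) implies $\lambda\ge c$ and $\lambda\beta\ge8$.

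Let $i\ge1$. Condition (18) passes to $\tilde H$ at level $i-1$, and it implies the hypotheses of Lemma 4.1. Consider any $\tilde H$-step at $(w,\xi+(\tilde H-H)w)$, and put $a=g+Hz-\xi$. Then

$$\|a+(\tilde H-H)(z-w)\|_{\tilde H^{-1}}\le\tfrac12\|z-w\|_{\tilde H}. \tag{19}$$

Monotonicity gives $\langle a+(\tilde H-H)(z-z^\sharp),z-z^\sharp\rangle\ge\|z-z^\sharp\|_{\tilde H}^2$. Therefore

$$\|z-z^\sharp\|_{\tilde H}\le\tfrac12\|z-w\|_{\tilde H}+\|w-z^\sharp\|_{\tilde H},$$

so $\|z-w\|_{\tilde H}\le4\|w-z^\sharp\|_{\tilde H}$. By (19) and $H\preceq\tilde H\preceq9H$,

$$\|a\|_{H^{-1}}\le54\|w-z^\sharp\|_H .$$

Use this estimate in S1 and S3, and Lemma 4.1 in S2. The final pair satisfies

$$\|a\|_{H^{-1}}\le54^2\cdot10^{-4}\|v-z^\sharp\|_H\le\tfrac13\|v-z^\sharp\|_H .$$

By (4), $\|z-v\|_H\ge\frac23\|v-z^\sharp\|_H$, and (11) follows. □

**Lemma 4.3.** *A $\sigma$-solve can be performed with at most $C\mathcal N(K_\sigma,\kappa)$ trials, where $K_\sigma=1/(c\sigma)$.*

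**Proof.** Take $H=(\lambda/c)D$ with $\lambda\ge2c$, so that $E\preceq H/2$. Let $\mathcal A(z)=T(z)+Ez-\xi$. An $H$-step at $(v,\ \xi+s+(H-E)v)$ gives $a=g+Ez-\xi\in\mathcal A(z)$ with

$$\|a-s+H(z-v)\|_{H^{-1}}\le\|z-v\|_H .$$

Squaring shows that this procedure has profit $1/2$. By Lemma 2.1 and (5), $\lceil16\lambda/c\rceil$ such steps give (12). It remains to choose $\lambda$.

One choice is $\lambda=c\sqrt{8K_\sigma}$. Then $\lambda\beta=8$, so level $0$ suffices. The total cost is at most $C(\lambda/c)^2\le CK_\sigma$.

For the second choice, put $\lambda_j=m_0+M\ell_{\nu_j}$. Let $j\ge0$ be the least integer such that

$$9^j\lambda_jm_0\ge8c^2K_\sigma .$$

If $j=0$, then $K_\sigma\le C(1+\kappa)^2$, and the first choice already proves the lemma. Otherwise take $\lambda=\lambda_j$, for which (18) holds at level $j$.

One $H$-step contains $2^{j-i}$ calls at level $i$. By (6), the value of $m$ at that level is at most $m_0+M(j-i)\log3$. Also $\lambda_j\le C(m_0+Mj)$. The step therefore costs at most

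$$C\sum_{i=0}^j2^{j-i}3^i(1+j-i)\frac{m_0}c\le C3^j\frac{m_0}c$$

trials. Minimality of $j$ and $\lambda_j\le2\lambda_{j-1}$ give $9^j\lambda_jm_0\le144c^2K_\sigma$. In particular, $9^j\le144K_\sigma/(1+\kappa)^2$. The total cost is at most

$$C3^j\frac{m_0\lambda_j}{c^2}\le C\frac{\sqrt{K_\sigma m_0\lambda_j}}c\le C\sqrt{K_\sigma(1+\kappa)(1+\kappa j)} .$$

This is at most a constant times the second term in (3). We use the cheaper choice. □

These lemmas give the upper bound.

**Theorem 4.1.** *Let the market satisfy (1), with $c$ and $M$ known, and allow trials at all $p\in R^n$. If (2) has a solution with $\|u^0-u^*\|\le R$, then Algorithm 3.3 returns an admissible price with*

$$\operatorname{res}(u)\le6\cdot4^{-J}R/c .$$

*Consequently, for $K=R/(c\varepsilon)\ge1$, accuracy $\varepsilon$ requires at most $C\mathcal N(K,\kappa)$ trials.*

**Proof.** Let $D_j=\operatorname{diag}(cI,\sigma_jI)$, and let $z_j^\sharp=(x_j^\sharp,u_j^\sharp)$ solve the $j$th problem in S1. Monotonicity gives

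$$\|z_j^\sharp-z^*\|_{D_j}^2\le\sigma_j\langle u^0-u^*,u_j^\sharp-u^*\rangle,$$

and hence $\|z_j^\sharp-z^*\|_{D_j}\le\sqrt{\sigma_j}R$.

We claim that the $j$th solve starts within $D_j$-distance $3\sqrt{\sigma_j}R$ of $z^*$. For $j=0$, this holds because $x(\cdot)$ is $1/c$-Lipschitz. If it holds for $j$, the left side of (12) is at most $\sqrt{\sigma_j}R/2$. By (4), the output satisfies

$$\|z-z^*\|_{D_j}\le\tfrac32\sqrt{\sigma_j}R=3\sqrt{\sigma_{j+1}}R .$$

Since $D_{j+1}\preceq D_j$, the claim follows. At the end of S1 we thus have $\|u-u^0\|\le5R/2$ and

$$\|g'\|\le2^{-J-1}R,\qquad\|g''\|\le3\sigma_JR. \tag{20}$$

Consider a solve in S2 that starts from $(z,g)$ and returns $(z_+,g_+)$. Its initial residual is $(g',0)$, with $D_j^{-1}$-norm $\rho=\|g'\|/\sqrt c$. By (4) and (12), its final residual has norm at most $\rho/8$, and $\|z_+-z\|_{D_j}\le9\rho/8$. Therefore

$$\|g_+'\|\le\tfrac18\|g'\|,\qquad\|g_+''-g''\|\le\tfrac54\sqrt{\sigma_j}\,\rho=\frac{5\cdot2^{-j}}{4c}\|g'\| .$$

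By (20), the $i$th solve in S2 changes $g''$ by at most $\frac54 4^{1-i}\sigma_JR$. At termination,

$$\|g''\|\le(3+\tfrac53)\sigma_JR,\qquad\|g'\|\le\tfrac12c\sigma_JR .$$

Recall that $g=(r+u,y-x)$, where $x=x(-r)$ and $y\in\partial h(u)$. It follows that

$$\operatorname{res}(u)\le\|x(u)-y\|\le\|g'\|/c+\|g''\|\le6\sigma_JR .$$

Choose the least $J$ with $4^J\ge6K$. From (3),

$$\sqrt t\,\mathcal N(K,\kappa)\le\mathcal N(tK,\kappa)\le t\,\mathcal N(K,\kappa)\qquad(t\ge1).$$

Hence the costs in Lemma 4.3 sum to at most $C\mathcal N(K,\kappa)$. □

The regulator need not know $R$. One further trial reveals $\|x(u)-y\|$, so one can run $J=0,1,2,\dots$ until this number is at most $\varepsilon$. The order of the cost is unchanged.

## 5. Lower bounds

A method may now choose its trials and its output as arbitrary deterministic functions of its observations and of $c,M,R,h$. By scaling and translation, take $c=1$ and $u^0=0$.

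Reductions to polynomial approximation are classical [18], and potential theory in one complex variable is applied to games in [13,19]. Here the freedom to try inadmissible prices leads to two variables. Put

$$\Pi=\{a\in\mathbb C:\operatorname{Re}a\ge1,\ |\operatorname{Im}a|\le\kappa\},\qquad \Gamma=\{(t/a,1/a):0\le t\le1,\ a\in\Pi\}\cup\{(0,0)\}.$$

For a real polynomial $P$ of degree less than $N$, define

$$\Phi_P(z_1,z_2)=z_1\big(1-z_1P(z_1,z_2)\big),\qquad \epsilon_N=\min_P\max_\Gamma|\Phi_P| .$$

**Lemma 5.1.** *For every deterministic method with $N$ trials, there is an instance of dimension $O((N+1)^3)$, with $\|u^*\|=R$ and $h$ the indicator of a subspace, on which $\operatorname{res}(u)\ge R\epsilon_N$. If all trials are admissible, the same holds with the minimum restricted to polynomials $P(z_1)$.*

**Proof.** We may assume that $\epsilon_N>0$. At a minimizing $P$, zero lies in the convex hull of the gradients, with respect to the coefficients, of $|\Phi_P(z)|^2$ at its maximum points. Carathéodory's theorem gives $O((N+1)^2)$ such points $z^l=(t_l/a_l,1/a_l)$ and convex weights $w_l$. By convexity in the coefficients,

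$$\sum_lw_l|\Phi_P(z^l)|^2\ge\epsilon_N^2\qquad\text{for every }P\text{ of degree less than }N. \tag{21}$$

Let $\mathcal H_0=\bigoplus_l\mathbb C^2$, regarded as a real space. In block $l$, put $n_l=(\sqrt{t_l},\sqrt{1-t_l})$. Let $S$ multiply that block by $\mathrm i\operatorname{Im}a_l$. Let $f$ be the sum over the blocks of $\frac12(\operatorname{Re}a_l-1)\|x_l\|^2$, restricted to $x_l\in\mathbb Cn_l$.

Take the direct sum $\mathcal H$ of identical copies $\mathcal H_0,\dots,\mathcal H_{N+1}$. Add $-\langle u^*,x\rangle$ to $f$, where $u^*=(R\sqrt{w_l},0)_l\in\mathcal H_0$. This market satisfies (1), and its response is

$$\hat x(p)=-L(p-u^*),\qquad L=\bigoplus a_l^{-1}n_ln_l^T .$$

Let $\Omega$ be the subspace of first coordinates of all blocks, and let $h$ be its indicator. Then $u^*$ solves (2), and $\operatorname{res}(u)=\|P_\Omega\hat x(u)\|$ for $u\in\Omega$.

Write $Lu^*=e_1+e_2$ with $e_1\in\Omega$ and $e_2\in\Omega^\perp$. Letting $z_1,z_2$ act blockwise, we have

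$$e_1=z_1u^*,\qquad Le_1=z_1(e_1+e_2),\qquad Le_2=(z_2-z_1)(e_1+e_2). \tag{22}$$

Let $\mathcal K_j$ consist of the vectors $P_1e_1+P_2e_2$, where $P_1,P_2$ are real polynomials of degree less than $j$. This space is invariant under $P_\Omega$, and $\hat x(\mathcal K_{j-1})\subset\mathcal K_j$.

We construct an orthogonal map $U$ commuting with $P_\Omega$ while the method runs. After $j$ trials, $U$ is defined on a $P_\Omega$-invariant subspace, and its range lies in $\mathcal K_j\oplus\mathcal H_1\oplus\dots\oplus\mathcal H_j$. Initially its domain is $\{0\}$.

Given the $j$th trial $p$, take the parts of $P_\Omega p$ and $p-P_\Omega p$ orthogonal to the current domain. Map them isometrically into $\mathcal H_j\cap\Omega$ and $\mathcal H_j\cap\Omega^\perp$, respectively. Extend $U$ again so that its range contains both components of $\hat x(Up)$, and answer $U^{-1}\hat x(Up)$. The range condition is preserved.

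Treat the output $u$ as one more trial, without answering it, and complete $U$. All answers agree with the market whose response is $U^{-1}\hat x(U\cdot)$. If $u\notin\Omega$, the residual is infinite. Otherwise the $\mathcal H_0$-component of $Uu$ is $Pe_1$ for some $P$ of degree less than $N$. The corresponding component of $P_\Omega\hat x(Uu)$ is $\Phi_Pu^*$, so (21) proves the first assertion.

If all trials lie in $\Omega$, the last identity in (22) is never used. The argument then works with polynomials in $z_1$ alone. □

We need two classical facts. By Bernstein's inequality, a polynomial of degree at most $k$ that is bounded by one on $[0,1]$ is bounded by $6^k$ on the unit disc. Next, let $V$ be continuous and subharmonic on a circular sector of radius $r$ and opening $\alpha\pi\le2\pi$. If $V\le0$ on the two radii and $V\le A$ on the arc, where $A\ge0$, then the harmonic measure of the arc gives

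$$V(z)\le\frac4\pi A\,(|z|/r)^{1/\alpha}. \tag{23}$$

**Lemma 5.2.** *Let $\Psi$ be a polynomial of degree at most $k$ with $|\Psi|\le1$ on $\Gamma$, and put $V=\log^+|\Psi|$. If $|z_1|,|z_2|\le r\le1/(30(1+\kappa))$, then*

$$V(z_1,z_2)\le Ck\sqrt{r/(1+\kappa)} .$$

**Proof.** Fix $t\in[0,1]$, and put $\varphi(z)=\Psi(tz,z)$ and $r_0=1/(5(1+\kappa))$. We first show that

$$\log|\varphi(z)|\le8k/(1+\kappa)\qquad(|z|\le r_0). \tag{24}$$

For $\kappa\le1$, this follows from Bernstein's inequality. For $\kappa>1$, write $1/z=1-\frac\kappa2(\zeta-\zeta^{-1})$ with $|\zeta|\ge1$. This expression maps the unit circle into $\Pi$. Its only zero outside the circle is $\zeta_0=\kappa^{-1}+\sqrt{1+\kappa^{-2}}$. The maximum principle gives

$$|\varphi(z)|\le\left|\frac{\zeta_0\zeta-1}{\zeta-\zeta_0}\right|^k=\left|\zeta_0+\frac{\zeta_0^2-1}{\zeta-\zeta_0}\right|^k .$$

If $|z|\le r_0$, then $|\zeta|\ge9$, and the right side is at most $(1+4/\kappa)^k$. This proves (24).

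Since $|\varphi|\le1$ on $[0,r_0]$, we may apply (23) to the slit disc. It gives

$$V(tz,z)\le Ck\sqrt{|z|/(1+\kappa)}\qquad(0\le t\le1,\ |z|\le r_0). \tag{25}$$

For a general point $(z_1,z_2)\ne(0,0)$, choose $\alpha_1^2=z_1$ and $\alpha_2^2=z_1-z_2$ with $|\alpha_1-\alpha_2|\le|\alpha_1+\alpha_2|$. Put $w=(\alpha_1+\alpha_2)^2$, so that $|w|\le6r\le r_0$. The analytic disc

$$\zeta\mapsto\big(w(1+\zeta)^2/4,\ w\zeta\big),\qquad|\zeta|\le1,$$

passes through $(z_1,z_2)$ at $\zeta=(\alpha_1-\alpha_2)/(\alpha_1+\alpha_2)$. On its boundary, the ratio of the first coordinate to the second lies in $[0,1]$. The lemma follows from (25) and the maximum principle. □

**Theorem 5.1.** *Let $K=R/(c\varepsilon)\ge1$. Suppose that a deterministic method attains $\operatorname{res}(u)\le\varepsilon$ with $N$ trials on all instances of (1)–(2), in every dimension, with $\|u^0-u^*\|\le R$. Then*

$$N+1\ge\mathcal N(K,\kappa)/C .$$

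**Proof.** By Lemma 5.1, some $\Psi=K\Phi_P$ of degree at most $N+1$ is bounded by one on $\Gamma$. Put $V=\log^+|\Psi|$. Since $\partial_{z_1}\Psi(0,1/31)=K$, Cauchy's estimate gives $z_1$ with

$$|z_1|=3/K,\qquad V(z_1,1/31)\ge\log3>1. \tag{26}$$

First assume that $K\ge C_1(1+\kappa)^2$, where $C_1$ is a sufficiently large absolute constant. Choose $s_0$ with $\operatorname{Re}s_0\ge0$ and $-s_0^2=31z_1$. Put $\eta=(1+\kappa)|s_0|$, so that $\eta^2=93(1+\kappa)^2/K$. On the half-disc $|s|\le1$, $\operatorname{Re}s\ge0$, define

$$a(s)=31+\frac\kappa\pi\big[\log(1+s/\eta)-\log(1+s_0/\eta)\big].$$

Since $|\log(1+s_0/\eta)|\le1/(1+\kappa)$,

$$|\operatorname{Im}a(s)|\le\kappa,\qquad\operatorname{Re}a(s)\ge30+\frac\kappa{2\pi}\log(1+|s|^2/\eta^2).$$

Thus $a(s)\in\Pi$. The subharmonic function $V(-s^2/a(s),1/a(s))$ vanishes on the diameter, where $-s^2\in[0,1]$. On the arc, the choice of $C_1$ gives

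$$|a(s)|\ge\Lambda:=30+\frac\kappa{2\pi}\log(1+\eta^{-2})\ge30(1+\kappa).$$

Apply Lemma 5.2 on the arc with $r=1/\Lambda$, and then (23) at $s_0$. By (26),

$$1\le\frac{C(N+1)|s_0|}{\sqrt{\Lambda(1+\kappa)}} .$$

Hence $N+1\ge\sqrt{K(1+\kappa)\Lambda}/C$, which is the required bound.

If $C_1\le K<C_1(1+\kappa)^2$, apply this result to the smaller class with $\kappa'=\sqrt{K/C_1}-1$. It gives $N+1\ge K/C$. For $K<C_1$, the assertion is trivial. □

**Theorem 5.2.** *If the method in Theorem 5.1 tries only admissible prices, then, with $\theta=\arctan\kappa$,*

$$N+1\ge(K\cos\theta)^{\pi/(2\pi-2\theta)}/C .$$

**Proof.** We may assume that $K\cos\theta\ge3$. Lemma 5.1 gives a polynomial $\Psi(z)$ of degree at most $N+1$, with $\Psi'(0)=K$, that is bounded by one on $\{t/a:0\le t\le1,\ a\in\Pi\}$. This set contains $[0,1]$ and the sector $|z|\le\cos\theta$, $|\arg z|\le\theta$.

Bernstein's inequality and (23), applied to the complementary sector, give

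$$\log^+|\Psi(z)|\le C(N+1)\,(|z|/\cos\theta)^{\pi/(2\pi-2\theta)}\qquad(|z|\le\cos\theta).$$

By Cauchy's estimate, the left side exceeds one somewhere on $|z|=3/K$. □

## 6. Conclusion

For markets of the form (1) in which all activities can be priced and observed, formula (3) gives the dimension-free deterministic number of trials up to absolute constants. Co-coercivity alone gives the right order while $K\le(1+\kappa)^2$. At higher accuracy, a temporary charge with harmonic memory allows momentum to work without a potential. For fixed $\kappa>0$, both the resulting logarithm and the use of inadmissible trial prices are unavoidable.

The constants in our construction are very large, and we make no claim about numerical performance. The lower bounds allow $f$ to have arbitrary curvature and do not address randomized methods. Our method also uses $c$ and $M$. Attaining (3) without them would be the natural form, for this problem, of the question on self-adaptive parameters raised in [2].

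## References

[1] M. Li, L.Z. Liao, X.M. Yuan, A modified projection method for co-coercive variational inequality, European Journal of Operational Research 189 (2008) 310–323.

[2] X. Yan, D. Han, W. Sun, A modified projection method with a new direction for solving variational inequalities, Applied Mathematics and Computation 211 (2009) 118–129.

[3] H. Yang, Q. Meng, D.H. Lee, Trial-and-error implementation of marginal-cost pricing on networks in the absence of demand functions, Transportation Research Part B 38 (2004) 477–493.

[4] B.S. He, X.Z. He, H.X. Liu, Solving a class of constrained 'black-box' inverse variational inequalities, European Journal of Operational Research 204 (2010) 391–401.

[5] S. Chandak, I. Bistritz, N. Bambos, Learning to control unknown strongly monotone games, arXiv:2407.00575.

[6] F. Lieder, On the convergence rate of the Halpern-iteration, Optimization Letters 15 (2021) 405–418.

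[7] J. Diakonikolas, Halpern iteration for near-optimal and parameter-free monotone inclusion and strong solutions to variational inequalities, COLT, 2020.

[8] J. Park, E.K. Ryu, Exact optimal accelerated complexity for fixed-point iterations, ICML, 2022.

[9] G. Lan, Y. Ouyang, Z. Zhang, Optimal and parameter-free gradient minimization methods for convex and nonconvex optimization, arXiv:2310.12139.

[10] H. Chen, C. Jiang, A.M.-C. So, Accelerated price adjustment for Fisher markets with exact recovery of competitive equilibrium, arXiv:2510.07759.

[11] Y. Chen, G. Lan, Y. Ouyang, Accelerated schemes for a class of variational inequalities, Mathematical Programming 165 (2017) 113–149.

[12] J. Lee, E.K. Ryu, C. Yun, Nesterov acceleration with operator decomposition, arXiv:2604.11105.

[13] W. Azizian, D. Scieur, I. Mitliagkas, S. Lacoste-Julien, G. Gidel, Accelerating smooth games by manipulating spectral shapes, AISTATS, 2020.

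[14] T. Yoon, J. Kim, J.J. Suh, E.K. Ryu, Optimal acceleration for minimax and fixed-point problems is not unique, ICML, 2024.

[15] T. Yoon, B. Grimmer, A theory of composition and duality of extremal optimal fixed-point algorithms, arXiv:2605.02231.

[16] M.V. Solodov, B.F. Svaiter, A hybrid approximate extragradient–proximal point algorithm using the enlargement of a maximal monotone operator, Set-Valued Analysis 7 (1999) 323–345.

[17] Z. Allen-Zhu, How to make the gradients small stochastically: even faster convex and nonconvex SGD, NeurIPS, 2018.

[18] A.S. Nemirovsky, Information-based complexity of linear operator equations, Journal of Complexity 8 (1992) 153–175.

[19] H. Shugart, J.M. Altschuler, Min-max optimization is strictly easier than variational inequalities, arXiv:2511.03052.
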